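# The Limits of Proximal Analysis for Control Problems with $L^1$ Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the remainder in the subderivative inequality can be for value functions with $L^1$ perturbations. Suppose a function is Lipschitz with respect to the $L^2$ norm of the primitive of the perturbation. We show that its $G$-subdifferential is generated by subderivatives with remainder $t^2\log(1/t)$, and that this remainder is optimal for that class of functions. The class contains the value functions of free endpoint control problems whose data are Lipschitz in the state, either on a finite horizon or with a discount rate above the Lipschitz constant. For these problems Hölder subderivatives of every order below one therefore suffice. Order one does not. We construct a planar problem, with dynamics measurable in time and a running cost continuously differentiable in the state, whose value function has no proximal subderivative at any $L^1$ perturbation. This cannot happen for the finite horizon problems with perturbations in $L^p$, $1<p\le2$.

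**Keywords:** Proximal subderivatives, Hölder subderivatives, $G$-subdifferentials, value functions, sensitivity analysis, $L^1$ perturbations.

## 1 Introduction

The sensitivity analysis of an optimization problem usually starts from a subderivative $\xi$ of its value function $V$. In quantitative form this is an inequality
$$V(z+h)\ge V(z)+\langle \xi,h\rangle-C\,\omega(\|h\|)\quad\text{for small }h\neq0. \tag{1}$$
The smaller $\omega$ is, the more (1) says. The case $\omega(t)=t^2$ is that of proximal analysis, and it is the one used in second order sensitivity relations such as those of [7].

Consider the perturbed control problem
$$P(z):\quad\text{minimize }\int_0^1 f(s,x(s),u(s))\,ds$$
$$\text{subject to }\ \dot x(s)=g(s,x(s),u(s))+z^1(s),\quad x(0)=z^0,\quad u(s)\in U.$$
Clarke [8] and Loewen [12] studied problems of this kind by proximal methods, with finite dimensional or $L^2$ perturbations. Borwein and Zhu [5] reached the natural space $L^1$ by using weak Hadamard subderivatives, the limit formula of [3] and the renorming of [1]. Those subderivatives carry no remainder estimate in terms of the norm. In an appendix, they used the smooth variational principle [4] to show that on $L^p$, $1<p\le2$, the $G$-subdifferential is generated by subderivatives with $\omega(t)=t^p$.

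These formulas, like their extensions in [10], draw on the smoothness of the underlying space. For arbitrary Lipschitz functions this is unavoidable: the negative of the norm of $L^1$ has no Fréchet subderivative at all. Value functions are more special, and it is natural to ask how much of proximal analysis survives for them. We prove three results.

a) If $f$ and $g$ are Lipschitz in the state, one can take $\omega(t)=t^2\log(1/t)$ on $L^1$, and $\omega(t)=t^2$ on $L^p$ for $1<p\le2$. The proof uses only an abstract Lipschitz condition, called (L) below.

b) Under (L), the remainder $t^2\log(1/t)$ is optimal. The example is an instance of the abstract control problem of [5, Section 3].

c) There is a problem $P(z)$ in the plane, satisfying all the hypotheses of [5, Section 4.1], whose value function has no proximal subderivative at any point of $\mathbb R^2\times L^1$.

So for the problems $P(z)$, the remainder $t^{1+\alpha}$ is always available on $L^1$ exactly when $\alpha<1$. Our main result is c), which is Theorem 4.2.

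We know of no earlier remainder estimate, or lower bound, for these value functions on $L^1$. Lipschitz functions on the line with very few proximal subderivatives were constructed in [2], but such subderivatives always exist densely in a Hilbert space. The difficulty in c) is that the example in b) couples all time scales, whereas $P(z)$ can pass information through time only by way of a finite dimensional state. We overcome this by showing that a single bounded control in the plane can make infinitely many prescribed choices independently.

Section 2 fixes notation. Section 3 contains the abstract results, and Section 4 treats finite and infinite horizon control problems. The longer proofs are collected in Section 5.

## 2 Preliminaries

Let $X$ be a Banach space and let $V:X\to\mathbb R$ be Lipschitz. The Dini subdifferential $\partial^-V(z)$ is the set of $\xi\in X^*$ such that
$$\langle\xi,h\rangle\le\liminf_{t\downarrow0}t^{-1}\big(V(z+th)-V(z)\big)\quad\text{for all }h\in X.$$

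**Definition 2.1** A *gauge* is a function $\omega:(0,1)\to(0,\infty)$ with $\omega(t)=o(t)$ as $t\downarrow0$. We write $\xi\in\partial^\omega V(z)$ if (1) holds for some $C>0$. The gauges $t^{1+\alpha}$, $t^2\log(1/t)$ and $t^2$ define the *$\alpha$-Hölder*, *logarithmic* and *proximal* subderivatives.

Clearly $\partial^\omega V(z)\subset\partial^-V(z)$. Put
$$\Delta_hV(z):=V(z+h)+V(z-h)-2V(z).$$
If $\partial^\omega V(z)\ne\emptyset$, then
$$\Delta_hV(z)\ge-2C\omega(\|h\|)\quad\text{for small }h\ne0. \tag{2}$$

We need only the following description of Ioffe's $G$-subdifferential.

**Theorem 2.1** [3, 9] *Let $X$ be separable and let $V$ be Lipschitz. Then*
$$\partial_GV(z)=\{w^*\text{-}\lim\xi_j:\ \xi_j\in\partial^-V(z_j),\ z_j\to z\}.$$
*This set is nonempty, and its weak-star closed convex hull is Clarke's generalized gradient.*

**Definition 2.2** We say that $V$ satisfies the *limit formula with gauge $\omega$* if, for every $z\in X$,
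$$\partial_GV(z)=\{\lim\xi_j:\ \xi_j\in\partial^\omega V(z_j),\ z_j\to z\},$$
where the limits are taken in norm. In that case $\partial^\omega V$ is nonempty on a dense set.

Our perturbation spaces are $Z_p:=\mathbb R^n\times L^p([0,1],\mathbb R^n)$, with norm $|z^0|+\|z^1\|_p$. We write $Z:=Z_1$ and
$$Jz(s):=z^0+\int_0^sz^1(r)\,dr .$$
For $w\in L^2$, let $w_k$ denote its coefficients in the orthonormal system $c_0=1$, $c_k(s)=\sqrt2\cos\pi ks$. Integration by parts gives
$$(Jh)_k=-\frac{\sqrt2}{\pi k}\int_0^1h^1(s)\sin\pi ks\,ds\quad(k\ge1),\qquad |(Jh)_k|\le\frac{\|h\|_Z}{1+k}\quad(k\ge0). \tag{3}$$
Thus $J:Z_p\to L^2$ is compact. It is also injective and has dense range. The classical facts about Fourier series used below can be found in [15].

## 3 Abstract Limit Formulas and Their Sharpness

We consider functions $V:Z\to\mathbb R$ with the following property.

(L) There is a constant $K$ such that $|V(z+h)-V(z)|\le K\|Jh\|_2$ for all $z,h\in Z$.

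**Theorem 3.1** *Assume that $V$ satisfies* (L). *Then*

i) *$V$ satisfies the limit formula on $Z$ with gauge $t^2\log(1/t)$;*

ii) *for $1<p\le2$, the restriction of $V$ to $Z_p$ satisfies the limit formula with gauge $t^2$.*

**Remark 3.1** It is standard that a compact operator such as $J$ turns Dini subderivatives into Fréchet subderivatives. The content of the theorem is the remainder.

To see that i) is sharp, take $n=1$ and define
$$Tq:=\sum_{k\ge1}\frac{q_k}{\pi k}\,c_k,\qquad \mathcal A:=\Big\{q\in L^\infty[0,1]:\ |q|\le1,\ \int_0^1q=0\Big\},$$
$$\Phi(w):=\min_{q\in\mathcal A}\Big(\tfrac12\langle q,Tq\rangle-\langle q,w\rangle\Big),\qquad w\in L^1[0,1].$$
The minimum exists because $\mathcal A$ is weak-star compact and $T$ is compact on $L^2$. The function $\Phi$ is concave and $1$-Lipschitz on $L^1$. It satisfies $-\|w\|_1\le\Phi(w)\le0$, and it is unchanged when a constant is added to $w$.

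**Theorem 3.2** *The concave function*
$$V(z):=\sum_{m\ge1}2^{-m}\Phi(2^{-m}Jz)$$
*satisfies* (L). *For every $z\in Z$ there is $c>0$ such that*
$$\inf_{\|h\|_Z=t}\Delta_hV(z)\le-c\,t^2\log(1/t)\quad\text{for all }t\in(0,1).$$

Together with (2), these two theorems identify the admissible gauges.

**Corollary 3.1** *For a gauge $\omega$ the following are equivalent:*

i) *every $V$ with property* (L) *satisfies the limit formula on $Z$ with gauge $\omega$;*

ii) *for every such $V$, the set $\partial^\omega V(z)$ is nonempty for at least one $z\in Z$;*

iii) $\displaystyle\liminf_{t\downarrow0}\frac{\omega(t)}{t^2\log(1/t)}>0$.

**Remark 3.2** The function in Theorem 3.2 is the value $\inf\{F(x,u):G(x,u)=z\}$ of an abstract problem as in [5, Section 3]. The controls are sequences $u=(q_m,r_m)_{m\ge1}$ with $q_m\in\mathcal A$ and $\frac12\langle q_m,Tq_m\rangle\le r_m\le1$. They form a compact convex set in the product of the weak-star topologies. For absolutely continuous $x$, take
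$$G(x,u)=(x(0),\dot x),\qquad F(x,u)=\sum_m2^{-m}\big(r_m-2^{-m}\langle q_m,x\rangle\big).$$
Here $G$ is a linear isomorphism independent of $u$. The cost $F$ is affine and continuous in each variable, and is $1$-Lipschitz in $x\in L^1$. So hypotheses (H1)–(H3) of [5] hold, with the same state and perturbation spaces that are used there for $P(z)$.

## 4 Applications to Control Problems

### 4.1 Finite horizon problems

Let $U$ be a compact subset of a Euclidean space. We assume:

(A) The functions $f$ and $g$ are measurable in $s$, continuous in $(x,u)$, bounded at $x=0$, and $M$-Lipschitz in $x$, uniformly in $(s,u)$.

The hypotheses of [5, Section 4.1] imply (A). Controls may be ordinary or relaxed. Let $V(z)$ be the value of $P(z)$.

**Theorem 4.1** *Under* (A), *the value function satisfies the limit formula on $Z$ with gauge $t^2\log(1/t)$, and hence with gauge $t^{1+\alpha}$ for every $\alpha\in(0,1)$. On $Z_p$, $1<p\le2$, it satisfies the limit formula with gauge $t^2$.*

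**Proof.** Fix a control, and let $\delta(s)$ be the distance between its trajectories for $z$ and for $z+h$. Then
$$\delta(s)\le|Jh(s)|+M\int_0^s\delta(r)\,dr. \tag{4}$$
Gronwall's inequality, applied to $\int_0^s\delta$, gives $\|\delta\|_1\le e^M\|Jh\|_1$. So the two costs differ by at most $Me^M\|Jh\|_2$. Taking infima over controls yields (L), and Theorem 3.1 applies. ∎

Our main result shows that both $\alpha=1$ and $p=1$ must be excluded.

**Theorem 4.2** *There are a measurable function $b:[0,1]\to\{0,1\}$ and a function $f:[0,1]\times\mathbb R^2\to\mathbb R$, with $f$ and $f_x$ bounded and continuous, for which the value function $V$ of the problem*
$$\text{minimize }\int_0^1f(s,x(s))\,ds$$
$$\text{subject to }\ \dot x(s)=b(s)u(s)+z^1(s),\quad x(0)=z^0,\quad|u(s)|\le4$$
*satisfies*
$$\liminf_{\|h\|_Z\to0}\frac{\Delta_hV(z)}{\|h\|_Z^2}=-\infty\quad\text{for every }z\in Z=\mathbb R^2\times L^1([0,1],\mathbb R^2).$$
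*In particular, $V$ has no proximal subderivative at any point of $Z$.*

**Proof.** See Section 5. ∎

**Remark 4.1**

a) The dynamics are linear in $u$, the control set is convex, and the cost does not involve $u$. So relaxation does not change $V$. The functions $f$, $g$, $f_x$ and $g_x$ are all bounded, as required in [5].

b) Theorems 4.1 and 4.2 settle the question for the problems $P(z)$ on the Hölder scale. They do not determine the exact gauge for this class. The gauge $t^2\log(1/t)$ works and $t^2$ does not, but we prove optimality of the logarithm only for the larger class (L). We also do not know whether Theorem 4.2 holds with a scalar state, or with $f_x$ Lipschitz in $x$.

### 4.2 Infinite horizon problems

Now let $s$ range over $[0,\infty)$, and let $V$ be the value of the problem with cost $\int_0^\infty e^{-\rho s}f(s,x(s),u(s))\,ds$. The perturbation space is $\mathbb R^n\times L^1([0,\infty),\mathbb R^n)$.

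**Theorem 4.3** *Assume* (A) *on $[0,\infty)$ and let $\rho>M$. Then $V$ satisfies the limit formula with gauge $t^2\log(1/t)$. For $n=2$ there is such a problem whose value function has no proximal subderivative at any point.*

**Proof.** Inequality (4) gives $\delta(s)\le\|h\|e^{Ms}$, so $e^{-\rho s}\delta(s)$ is integrable. A similar estimate shows that the costs are bounded for each $z$. Multiplying (4) by $e^{-\rho s}$ and integrating, we get
$$|V(z+h)-V(z)|\le\frac{M}{\rho-M}\int_0^\infty|Jh(s)|\,\rho e^{-\rho s}\,ds .$$
The substitution $\sigma=1-e^{-\rho s}$ in the primitive $Jh$ induces a linear isometry of the perturbation space onto $Z$. After this substitution the last inequality implies (L), so Theorem 3.1 applies.

For the second assertion, extend the data of Theorem 4.2 by zero for $s>1$, and use the running cost $\varepsilon e^{\rho s}f(s,x)$ with $\varepsilon>0$ small. The resulting value is $\varepsilon$ times the value in Theorem 4.2, evaluated at the restriction of the perturbation to $[0,1]$. ∎

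## 5 Proofs of the Main Assertions

### 5.1 Proofs for Section 3

The first proof uses a quadratic penalty of Sobolev order $1/2$ on the primitive. The frequency splitting at its end is the familiar one behind the Brezis–Gallouet inequality [6].

**Proof of Theorem 3.1.** Let $1\le p\le2$. By (L), we have $V=W\circ J$ for a $K$-Lipschitz function $W$ on $L^2$. Every Dini subderivative $\xi$ of $V$ on $Z_p$ satisfies $\langle\xi,h\rangle\le K\|Jh\|_2$. Hence $\xi=J^*a$ for some $a\in L^2$ with $\|a\|_2\le K$.

These functionals lie in a norm compact set, so the limits in Theorem 2.1 are norm limits. It therefore suffices to approximate, in norm, a given pair $(z,\xi)$ with $\xi=J^*a\in\partial^-V(z)$ by pairs of the required kind.

*Step 1: penalization.* Let $H$ be the Hilbert space with norm given by $\|y\|_H^2=\sum_k(1+k)|y_k|^2$. It embeds compactly in $L^2$. Put
$$R(y):=W(Jz+y)-W(Jz)-\langle a,y\rangle .$$
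Then $R$ is $2K$-Lipschitz on $L^2$, and $\liminf_{t\downarrow0}R(ty)/t\ge0$ for each $y$ in the dense set $JZ_p$. The unit ball of $H$ can be covered by finitely many arbitrarily small $L^2$-balls centred in $JZ_p$. It follows that
$$R(y)\ge-o(\|y\|_H)\quad\text{as }\|y\|_H\to0. \tag{5}$$

For $\varepsilon>0$, the function $R+\|\cdot\|_H^2/(2\varepsilon)$ is coercive and weakly sequentially lower semicontinuous on $H$. Let $v=v_\varepsilon$ be a minimizer. Comparison with $0$ gives $\|v\|_H^2\le-2\varepsilon R(v)$. Hence $\|v\|_H\le4K\varepsilon$, and then (5) improves this to $\|v\|_H=o(\varepsilon)$. Minimality also gives
$$R(v+y)-R(v)\ge-\frac1\varepsilon\langle v,y\rangle_H-\frac1{2\varepsilon}\|y\|_H^2\qquad(y\in H). \tag{6}$$

*Step 2: regularity of the minimizer.* Replace $y$ by $-ty$ in (6) and let $t\downarrow0$. We obtain $\varepsilon^{-1}\langle v,y\rangle_H\le2K\|y\|_2$ for all $y\in H$. Therefore
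$$a_\varepsilon:=\varepsilon^{-1}\sum_k(1+k)v_kc_k$$
belongs to $L^2$, with $\|a_\varepsilon\|_2\le2K$. In particular $v$ is absolutely continuous and $\|\dot v\|_2\le2\pi K\varepsilon$. Since $|v(0)|\le\|v\|_2+\|\dot v\|_2$, the points $z_\varepsilon:=z+(v(0),\dot v)$ tend to $z$ in $Z_p$.

Each coefficient of $a_\varepsilon$ tends to zero, because $\|v\|_H=o(\varepsilon)$. So $a_\varepsilon\to0$ weakly, and $\xi_\varepsilon:=J^*(a-a_\varepsilon)\to\xi$ in norm. Inequality (6) now reads
$$W(Jz_\varepsilon+y)\ge V(z_\varepsilon)+\langle a-a_\varepsilon,y\rangle-\frac1{2\varepsilon}\|y\|_H^2\qquad(y\in H). \tag{7}$$

*Step 3: the remainder.* Suppose $p>1$, and let $p'$ be the conjugate exponent. By (3) and the Hausdorff–Young inequality, the sequence $(1+k)|(Jh)_k|$ has $\ell^{p'}$ norm at most $C\|h\|_{Z_p}$. Since $2\le p'<\infty$, Hölder's inequality gives $\|Jh\|_H\le C_p\|h\|_{Z_p}$. Then (7) with $y=Jh$ proves ii).

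Suppose $p=1$ and $0<t=\|h\|_Z<1/2$. Let $m=\lceil t^{-2}\rceil$ and $y=\sum_{k<m}(Jh)_kc_k$. By (3),
$$\|y\|_H^2\le t^2(1+\log m),\qquad\|Jh-y\|_2\le t/\sqrt m\le t^2 .$$
Since $W$ is $K$-Lipschitz and $\|a-a_\varepsilon\|_2\le3K$, inequality (7) yields
$$V(z_\varepsilon+h)\ge V(z_\varepsilon)+\langle\xi_\varepsilon,h\rangle-4Kt^2-\frac{1+\log m}{2\varepsilon}\,t^2 .$$
This proves i). ∎

For the lower bounds, we first show that a perturbation of small $L^1$ norm cannot saturate the constraint $|q|\le1$ on a large set.

**Lemma 5.1** *Let $w$ be absolutely continuous, and let $q$ attain the minimum defining $\Phi(w)$. Then $\|q\|_2^2\le\sqrt6\,\|\dot w\|_1$.*

**Proof.** The function $\psi:=Tq$ is absolutely continuous, with
$$\dot\psi(s)=-\sum_{k\ge1}q_k\sqrt2\sin\pi ks.$$
Put $\lambda:=w-\psi$. After adding a constant to $w$, we may assume that $\{\lambda>0\}$ and $\{\lambda<0\}$ both have measure at most $1/2$. Then some element of $\mathcal A$ equals $\operatorname{sign}\lambda$ wherever $\lambda\ne0$. The first order condition says that $q$ maximizes $\langle\cdot,\lambda\rangle$ over $\mathcal A$. Hence $q=\operatorname{sign}\lambda$ almost everywhere on $\{\lambda\ne0\}$.

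Extend $q$, $w$, $\psi$ and $\lambda$ to even functions of period $2$. Then $\psi$ is the convolution over one period of $q$ with
$$\kappa(s)=\sum_{k\ge1}\frac{\cos\pi ks}{\pi k}=-\frac1\pi\log\Big|2\sin\frac{\pi s}2\Big| .$$
This kernel is even, has mean zero, and is convex on $(0,2)$.

The continuous function $\lambda$ has a zero, so any component $(\alpha,\beta)$ of $\{\lambda>0\}$ has length at most $2$. On such a component $q=1$ almost everywhere, and therefore
$$\psi(s)=-\int_\beta^{\alpha+2}\kappa(r-s)\,(1-q(r))\,dr\qquad(\alpha<s<\beta).$$
So $\psi$ is concave on $[\alpha,\beta]$. Moreover $w\ge\psi$ there, with equality at both endpoints. Consequently
$$\int_\alpha^\beta|\dot\psi|=2\max_{[\alpha,\beta]}\psi-\psi(\alpha)-\psi(\beta)\le\int_\alpha^\beta|\dot w| .$$
The symmetric argument applies to the components of $\{\lambda<0\}$, and $\dot\psi=\dot w$ almost everywhere on $\{\lambda=0\}$. Summing over a period gives $\|\dot\psi\|_1\le\|\dot w\|_1$.

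The function $-\dot\psi$ is the conjugate function of $q$. By M. Riesz's theorem, $q-i\dot\psi$ lies in the Hardy space $H^4$. It has mean zero, and so does its fourth power. Taking real parts,
$$\int_0^1\dot\psi^4=6\int_0^1q^2\dot\psi^2-\int_0^1q^4\le6\|\dot\psi\|_2^2 .$$
Hölder's inequality now gives
$$\|\dot\psi\|_2^6\le\|\dot\psi\|_1^2\,\|\dot\psi\|_4^4\le6\|\dot w\|_1^2\,\|\dot\psi\|_2^2.$$
Since $\|\dot\psi\|_2=\|q\|_2$, the lemma follows. ∎

**Proposition 5.1** *Let $w$ be absolutely continuous with $\|\dot w\|_1\le10^{-3}$. Let $N\ge1$ be an integer and let $0<t\le2^{-N}$. Then there is a Lipschitz function $y$ with $y(0)=0$, $\|\dot y\|_1=t$ and*
$$\Delta_y\Phi(w)\le-Nt^2/24 .$$

**Proof.** Let $q$ be a minimizer for $\Phi(w)$, and put $B:=\{|q|>1/2\}$. By Lemma 5.1, $|B|<1/100$. The Hardy–Littlewood inequality shows that the centred maximal function of $\mathbf 1_B$ exceeds $1/8$ only on a set of measure at most $24|B|<1/2$. So there is $s_0\in[1/4,3/4]$ such that
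$$|B\cap(s_0-r,s_0+r)|\le r/4\quad\text{for all }r>0 .$$

For $j=2,\dots,N+1$, let
$$S_j:=\{\sigma\in(2^{-j-1},2^{-j}):\ s_0+\sigma\notin B,\ s_0-\sigma\notin B\}.$$
Then $|S_j|\ge2^{-j-2}$. Define
$$v_j:=\frac{\mathbf 1_{s_0+S_j}-\mathbf 1_{s_0-S_j}}{|S_j|},\qquad v:=\sum_{j=2}^{N+1}v_j .$$
The functions $v_j$ are carried by disjoint sets, have mean zero and vanish on $B$. They satisfy $|v_j|\le2^{j+2}$ and $\|v_j\|_2^2\le2^{j+3}$.

The primitive $s\mapsto\int_0^sv_j$ is bounded by $1$ and vanishes for $|s-s_0|\ge2^{-j}$. By Parseval's identity, its $L^2$ norm equals $\|Tv_j\|_2$. So $\|Tv_j\|_2^2\le2^{1-j}$, and for $i\le j$,
$$|\langle v_i,Tv_j\rangle|\le4\cdot2^{(i-j)/2}.$$
Since $T$ is symmetric, summation gives $\langle v,Tv\rangle\le24N$.

Let $y$ equal $0$ to the left of $s_0-2^{-N-2}$, equal $t$ to the right of $s_0+2^{-N-2}$, and be affine in between. Then $\langle v,y\rangle=Nt$. Put $\mu=t/24$. Since $|\mu v|\le1/3$ and $v$ vanishes on $B$, both $q+\mu v$ and $q-\mu v$ belong to $\mathcal A$. Using them as competitors for $\Phi(w+y)$ and $\Phi(w-y)$ respectively, we get
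$$\Delta_y\Phi(w)\le\mu^2\langle v,Tv\rangle-2\mu\langle v,y\rangle\le-Nt^2/24 .\qquad∎$$

**Proof of Theorem 3.2.** Property (L) holds because $\Phi$ is $1$-Lipschitz on $L^1$. Given $z$, choose $m\ge1$ with $2^{-m}\|z^1\|_1\le10^{-3}$. For $t\in(0,1)$, apply Proposition 5.1 to $w=2^{-m}Jz$, with $2^{-m}t$ in place of $t$ and with
$$N=\lfloor\log_2(2^m/t)\rfloor\ge\log(1/t).$$
Put $h=(0,2^m\dot y)$, so that $\|h\|_Z=t$. The other terms of the series are concave and so have nonpositive second differences. Hence
$$\Delta_hV(z)\le2^{-m}\Delta_y\Phi(w)\le-\frac{8^{-m}}{24}\,t^2\log(1/t).\qquad∎$$

### 5.2 Proofs for Section 4

The first lemma approximates $\Phi$ by an ordinary integral functional, minimized over a single periodic parameter. It is a variant of McShane's extension formula [13].

**Lemma 5.2** *For each $\eta>0$ there are an integer $P\ge1$ and a function $\varphi(s,\zeta)$ on $[0,1]\times\mathbb R$ with the following properties.*

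i) *Both $\varphi$ and $\varphi_\zeta$ are continuous, with $|\varphi|\le11$ and $|\varphi_\zeta|\le1$.*

ii) *The function $\varphi$ has period $P$ in $\zeta$, and it vanishes for $s=0$ and for $s=1$.*

iii) *For every absolutely continuous $w$ with $\|\dot w\|_1\le1$,*
$$\Big|\min_{a\in\mathbb R}\int_0^1\varphi(s,w(s)+a)\,ds-\Phi(w)\Big|\le4\eta .$$

**Proof.** Both terms in iii) ignore additive constants. So it suffices to consider the set $\mathcal W$ of those $w$ with $w(0)=0$ and $\|\dot w\|_1\le1$. On this set $|w|\le1$ and $-1\le\Phi(w)\le0$.

By (3), $\mathcal W$ contains a finite $\eta$-net $w^1,\dots,w^m$ for the $L^1$ norm. Extend the indices to $\mathbb Z$ by $w^{i+m}=w^i$. Put $P=20m$ and
$$\varphi^0(s,\zeta):=\min_{i\in\mathbb Z}\big(\Phi(w^i)+|\zeta-20i-w^i(s)|\big).$$
This function is continuous, with values in $[-1,11]$. It is $1$-Lipschitz and $P$-periodic in $\zeta$.

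Fix $w\in\mathcal W$ and write $I(a)=\int_0^1\varphi^0(s,w(s)+a)\,ds$. If $\|w-w^i\|_1\le\eta$, then
$$I(20i)\le\Phi(w^i)+\eta\le\Phi(w)+2\eta.$$

We claim that $I(a)\ge\Phi(w)$ for every $a$. Suppose first that $|a-20i|\le5$ for some $i$. Along $\zeta=w(s)+a$, the $i$-th term of the minimum is at most $7$ and every other term is at least $12$. Hence
$$I(a)=\Phi(w^i)+\|w+a-20i-w^i\|_1\ge\Phi(w+a-20i)=\Phi(w).$$
If there is no such $i$, then every term is at least $2$, and again $I(a)\ge\Phi(w)$.

Finally, mollify $\varphi^0$ in $\zeta$ at scale $\eta$. Multiply the result by a continuous function $\chi:[0,1]\to[0,1]$ with $\chi(0)=\chi(1)=0$ and $\|1-\chi\|_1\le\eta/11$. Each of these two operations changes each integral by at most $\eta$. ∎

The next lemma allows one control to select all these parameters at once. Its point is that the sum of the periods $d_\tau$ may diverge as fast as we please. As in Jones's travelling salesman theorem [11] and in Nash's construction [14], a correction orthogonal to the current direction costs only the square of its size.

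**Lemma 5.3** *Let $Q_1,Q_2,\ldots\ge2$ be integers. The set $\mathcal D$ of dyadic rationals in $(0,1)$ can be partitioned into finite sets $\mathcal D_1,\mathcal D_2,\dots$, and each $\tau\in\mathcal D$ can be assigned a unit vector $e_\tau\in\mathbb R^2$ and a number $d_\tau>0$, so that the following hold.*

i) *We have $d_\tau\le2^{-k}$ for $\tau\in\mathcal D_k$, and $\sum_{\tau\in\mathcal D_k}d_\tau=2^{-k-2}Q_k$.*

ii) *For every family of real numbers $(a_\tau)$ there is a $2$-Lipschitz curve $\Gamma:[0,1]\to\mathbb R^2$ with $\Gamma(0)=0$ and*
$$\langle e_\tau,\Gamma(\tau)\rangle\in a_\tau+d_\tau\mathbb Z\quad\text{for all }\tau\in\mathcal D .$$

**Proof.** For $j\ge1$, let generation $j$ consist of the $2^{j-1}$ odd multiples of $2^{-j}$ in $(0,1)$. Divide the generations into consecutive blocks. First come $Q_1^4$ blocks of $Q_1$ generations each, then $Q_2^4$ blocks of $Q_2$ generations each, and so on. Let $\mathcal D_k$ consist of the points in the $k$-th group of blocks, and put
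$$\beta_k:=2^{-k-1}Q_k^{-4}.$$
If $\tau\in\mathcal D_k$ lies in generation $j$, and this is the $i$-th generation of its block, set
$$e_\tau:=\big(\cos(\pi i/Q_k),\ \sin(\pi i/Q_k)\big),\qquad d_\tau:=2^{-j}\beta_k .$$
Each of the $Q_k^5$ generations in $\mathcal D_k$ contributes $\beta_k/2$ to the sum of the $d_\tau$. This proves i).

Given $(a_\tau)$, we construct curves $\Gamma_j$ that are affine on each dyadic interval of length $2^{-j}$. Start with $\Gamma_0=0$. To obtain $\Gamma_j$, keep the values of $\Gamma_{j-1}$ at the multiples of $2^{1-j}$, and move its value at each point $\tau$ of generation $j$ by a vector $2^{-j}\delta_\tau$.

If the old slope at $\tau$ is $v$, the two new slopes are $v\pm\delta_\tau$. The requirement at $\tau$ is met provided that
$$\langle e_\tau,\delta_\tau\rangle=\gamma_\tau, \tag{8}$$
where $\gamma_\tau\in[0,\beta_k)$ is determined by $a_\tau$ and $\Gamma_{j-1}(\tau)$. Later steps do not alter the value at $\tau$.

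Consider a block in the $k$-th group that begins with generation $j_0+1$, and write $Q=Q_k$ and $\beta=\beta_k$. Fix a dyadic interval of length $2^{-j_0}$. Let $v_0$ be the slope of $\Gamma_{j_0}$ on it, and choose a unit vector $\nu\perp v_0$.

The $Q$ directions used in the block span lines spaced at angles $\pi/Q$. So, apart from at most one exceptional generation,
$$|\langle e_\tau,\nu\rangle|\ge\sin(\pi/2Q)\ge1/Q .$$
On our interval take $\delta_\tau=\gamma_\tau e_\tau$ in the exceptional generation, and $\delta_\tau=\gamma_\tau\nu/\langle e_\tau,\nu\rangle$ in the others. Both choices satisfy (8). Every slope that arises on the interval during this block has the form
$$v=v_0+\mu\nu+\delta,\qquad|\mu|\le Q^2\beta,\quad|\delta|\le\beta .$$
The function $\Lambda(v):=\sqrt{1+|v|^2}$ is $1$-Lipschitz, and $Q^4\beta\le1$. Therefore
$$\Lambda(v)\le\sqrt{\Lambda(v_0)^2+Q^4\beta^2}+\beta\le\Lambda(v_0)+2\beta .$$

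Adding these increments over all blocks, we find that every slope of every $\Gamma_j$ satisfies
$$\Lambda(v)\le1+2\sum_kQ_k^4\beta_k=2 .$$
So the curves $\Gamma_j$ are $2$-Lipschitz. They stabilize at each dyadic point, and hence converge uniformly to the required curve. ∎

**Proof of Theorem 4.2.**

*Step 1: the building blocks.* For $k\ge1$ put
$$N_k:=48\cdot16^k,\qquad t_k:=2^{-N_k},\qquad\eta_k:=N_kt_k^2/768 .$$
Let $\varphi_k$ and $P_k$ be given by Lemma 5.2 for $\eta=\eta_k$, and define
$$\Phi_k(w):=\min_{a\in\mathbb R}\int_0^1\varphi_k(\sigma,w(\sigma)+a)\,d\sigma .$$
Suppose $\|\dot w\|_1\le10^{-3}$, and take $y$ from Proposition 5.1 with $N=N_k$ and $t=t_k$. Lemma 5.2 iii) applies to $w$ and to $w\pm y$. Hence
$$y(0)=0,\qquad\|\dot y\|_1=t_k,\qquad\Delta_y\Phi_k(w)\le-\frac{N_kt_k^2}{24}+16\eta_k=-16^kt_k^2 . \tag{9}$$

*Step 2: the data.* Apply Lemma 5.3 with $Q_k:=2\cdot4^kP_k$. For $\tau\in\mathcal D_k$ put
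$$\ell_\tau:=2d_\tau/Q_k,\qquad r_\tau:=4^k\ell_\tau .$$
Then
$$P_kr_\tau=d_\tau,\qquad r_\tau\le2^{-k},\qquad\sum_{\tau\in\mathcal D_k}r_\tau=2^{k-1},\qquad\sum_{\tau\in\mathcal D}\ell_\tau=\frac12 . \tag{10}$$

We replace each dyadic point by an interval, in the manner of Denjoy. Let
$$s_\tau:=\frac\tau2+\sum_{\tau'<\tau}\ell_{\tau'},\qquad I_\tau:=(s_\tau,s_\tau+\ell_\tau).$$
These are disjoint subintervals of $(0,1)$, ordered like the points $\tau$. Let $b$ equal $0$ on their union and $1$ elsewhere. The function $\theta(s):=2\int_0^sb$ is $2$-Lipschitz, maps $[0,1]$ onto itself, and equals $\tau$ on the closure of $I_\tau$.

For $s\in I_\tau$ with $\tau\in\mathcal D_k$, define
$$f(s,x):=2^{-k}r_\tau\,\varphi_k\Big(\frac{s-s_\tau}{\ell_\tau},\ \frac{\langle e_\tau,x\rangle}{r_\tau}\Big),$$
and let $f(s,x)=0$ for all other $s$. The part of $f$ belonging to the finite set $\mathcal D_k$ is continuous, and so is its $x$-gradient. They are bounded by $11\cdot2^{-k}$ and $2^{-k}$ respectively. By uniform convergence, $f$ and $f_x$ are bounded and continuous.

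*Step 3: the value function.* For $z\in Z$ put
$$w^z_\tau(\sigma):=\frac{\langle e_\tau,\,Jz(s_\tau+\ell_\tau\sigma)\rangle}{r_\tau},\qquad0\le\sigma\le1 .$$
We claim that
$$V(z)=\sum_{k\ge1}\ \sum_{\tau\in\mathcal D_k}8^{-k}r_\tau^2\,\Phi_k(w_\tau^z). \tag{11}$$
The series converges absolutely, since $8^{-k}r_\tau^2=2^{-k}r_\tau\ell_\tau\le\ell_\tau$ and $|\Phi_k|\le11$.

Every trajectory has the form $x=Jz+Y$, where $Y(s)=\int_0^sbu$ is constant on each $I_\tau$. Its cost on $I_\tau$ is
$$8^{-k}r_\tau^2\int_0^1\varphi_k\Big(\sigma,\ w^z_\tau(\sigma)+\frac{\langle e_\tau,Y(s_\tau)\rangle}{r_\tau}\Big)\,d\sigma . \tag{12}$$
This proves the inequality "$\ge$" in (11).

For the converse, choose $a_\tau$ so that $a=a_\tau/r_\tau$ attains the minimum defining $\Phi_k(w^z_\tau)$. Take $\Gamma$ from Lemma 5.3 and put $Y:=\Gamma\circ\theta$. This curve is $4$-Lipschitz, starts at $0$, and is constant on each $I_\tau$. So $u:=\dot Y$ is an admissible control, with $bu=u$ almost everywhere. By (10),
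$$\langle e_\tau,Y(s_\tau)\rangle/r_\tau\in a_\tau/r_\tau+P_k\mathbb Z .$$
Since $\varphi_k$ has period $P_k$, this one control minimizes all the expressions (12) simultaneously. This proves (11).

*Step 4: second differences.* Fix $z\in Z$, and let $k$ be any positive integer with $\|z^1\|_1\le10^{-3}\,2^{k-1}$. The intervals $I_\tau$ are disjoint, so by (10) there is $\tau\in\mathcal D_k$ with
$$\int_{I_\tau}|z^1|\le10^{-3}r_\tau .$$
Then $\|\dot w^z_\tau\|_1\le10^{-3}$. Take $y$ as in (9) for $w=w_\tau^z$. Define $h=(0,h^1)$ by
$$h^1(s):=\frac{r_\tau}{\ell_\tau}\,\dot y\Big(\frac{s-s_\tau}{\ell_\tau}\Big)\,e_\tau\quad\text{on }I_\tau,\qquad h^1:=0\quad\text{elsewhere}.$$
Then $0<\|h\|_Z=r_\tau t_k\le2^{-k}$, and $w_\tau^{z\pm h}=w^z_\tau\pm y$.

For $\tau'\neq\tau$, the functions $w^{z\pm h}_{\tau'}$ differ from $w^z_{\tau'}$ by constants. So the corresponding terms of (11) do not change. By (9),
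$$\Delta_hV(z)=8^{-k}r_\tau^2\,\Delta_y\Phi_k(w_\tau^z)\le-2^k\|h\|_Z^2 .$$
Letting $k\to\infty$ proves the stated limit. By (2), $V$ has no proximal subderivative at $z$. ∎

## References

[1] J. M. Borwein and S. Fitzpatrick, A weak Hadamard smooth renorming of $L_1(\Omega,\mu)$, *Canad. Math. Bull.* **36** (1993), 407–413.

[2] J. M. Borwein, R. Girgensohn and X. Wang, On the construction of Hölder and proximal subderivatives, *Canad. Math. Bull.* **41** (1998), 497–507.

[3] J. M. Borwein and A. Ioffe, Proximal analysis in smooth spaces, *Set-Valued Anal.* **4** (1996), 1–24.

[4] J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* **303** (1987), 517–527.

[5] J. M. Borwein and Q. J. Zhu, Variational analysis in non-reflexive spaces and applications to control problems with $L^1$ perturbations, *Nonlinear Anal.* **28** (1997), 889–915.

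[6] H. Brezis and T. Gallouet, Nonlinear Schrödinger evolution equations, *Nonlinear Anal.* **4** (1980), 677–681.

[7] P. Cannarsa, H. Frankowska and T. Scarinci, Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control, arXiv:1408.5354.

[8] F. H. Clarke, Perturbed optimal control problems, *IEEE Trans. Automat. Control* **31** (1986), 535–542.

[9] A. Ioffe, Approximate subdifferentials and applications 3: the metric theory, *Mathematika* **36** (1989), 1–38.

[10] M. Ivanov, Sequential representation formulae for $G$-subdifferential and Clarke subdifferential in smooth Banach spaces, *J. Convex Anal.* **11** (2004), 179–196.

[11] P. W. Jones, Rectifiable sets and the traveling salesman problem, *Invent. Math.* **102** (1990), 1–15.

[12] P. D. Loewen, Perturbed differential inclusion problems, in *Nonsmooth Optimization and Related Topics*, Plenum, New York, 1989.

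[13] E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* **40** (1934), 837–842.

[14] J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.* **60** (1954), 383–396.

[15] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.
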